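# Testing Directed Acyclic Graph beyond the Product Rate via Lagged Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhou and Li test an edge of a nonlinear directed acyclic graph (DAG) from time-dependent data using two learners, whose convergence exponents must satisfy $\kappa_1+\kappa_2>1/2$. Later tests for time series keep this requirement. We show that serial dependence can be used to remove it. For smooth noise densities, our test controls the size when $\kappa_1+r\kappa_2>1/2$, where $r\ge1$ is arbitrary and the second error is measured in $L^{2r}$. If that error is measured uniformly, any two positive exponents suffice. When the noise has nondegenerate serial dependence, as autocorrelated Gaussian noise does, the test has power at the parametric rate in every direction. This covers structural functions with an arbitrarily small Hölder exponent. Two lower bounds show that neither the serial dependence nor the polynomial learning rate can be dropped.

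**Key Words:** Additive noise model; Balancing weights; Directed acyclic graph; Hypothesis testing; Time series.

## 1 Introduction

A directed acyclic graph (DAG) records which variables act directly on which others. In applications such as brain connectivity analysis, the relations are nonlinear and each subject contributes a time series. A test for one edge must then rely on nonparametric estimates of the rest of the graph. These estimates converge slowly, so it matters how much accuracy the test demands of them.

Edge tests were first developed for linear Gaussian models; see, for example, Li, Shen and Pan (2020). The work closest to ours is Shi, Zhou and Li (2024), hereafter SZL. Their SUGAR test applies to additive noise models observed on $N$ subjects at $T$ time points. It combines an estimated ordering, a regression with error $(NT)^{-\kappa_1}$, and a conditional generator with error $(NT)^{-\kappa_2}$. Their main results, Theorems 2 and 3, give size control and power against signals larger than $(NT)^{-1/2}\log(NT)$, provided that
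$$\kappa_1+\kappa_2>1/2. \tag{1}$$
They suggest that higher order influence functions could weaken (1) to $\kappa_1,\kappa_2>0$, but give no construction.

The same product rate underlies double machine learning (Chernozhukov et al., 2018) and the conditional independence tests of Shah and Peters (2020) and Zhang et al. (2024). The recent time series tests of Shi and Shah (2026) and Xie et al. (2026) have local power at the parametric rate, with no logarithm. Both still need the product of two errors to vanish faster than that rate.

A separate literature goes beyond the product rate for independent data. Higher order influence functions do so for Hölder nuisance functions, but the parametric rate then requires an average smoothness of at least a quarter of the dimension (Robins et al., 2009, 2017). Gu et al. (2026) and Gu (2026) remove some cross terms for general learners, leaving a remainder that is at best quadratic in their errors. Following Mackey, Syrgkanis and Zadik (2018), Jin, Mackey and Syrgkanis (2025) obtain remainders of arbitrarily high order in a partially linear model with independent non-Gaussian treatment noise. They also prove that the product rate is optimal when that noise is Gaussian.

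In this article, we show that a test for time-dependent data can have parametric power with learners of any polynomial rate. The noise may be Gaussian, its law is unknown, the edge may be nonlinear, and other variables may mediate between its endpoints.

Methodologically, we replace the generator by weights computed from the previous time point. An additive noise model transforms the noise by a map that preserves volume. If the weights make the noise density locally constant, they therefore do the same to the density of the observations, whatever the structural functions are. Our key step shows that balancing finitely many moments on a coarse grid forces the weighted density to be nearly constant pointwise, with far higher accuracy than the learners have.

Theoretically, we make three contributions.

First, we replace (1) by $\kappa_1+r\kappa_2>1/2$ for any $r\ge1$, with the second error measured in $L^{2r}$ (Theorems 1 to 3). The power guarantee has no logarithm, and it needs neither the VC conditions nor the geometric mixing of SZL.

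Second, we obtain parametric power for Hölder structural functions of any positive smoothness, in any fixed dimension (Corollary 1).

Third, we identify the limits of such a result (Theorem 4). For serially independent noise, the threshold in (1) cannot be lowered by any uniformly valid test with parametric power. For serially dependent noise, a polynomial rate is still necessary in general.

Our assumptions are not uniformly weaker than those of SZL. We fix the number of nodes, assume independent noise series with smooth densities, and require a correct ordering among all estimated ancestors of the target. Our tuning uses lower bounds for $\kappa_1$ and $\kappa_2$. The results are asymptotic, and we make no claim about finite-sample performance.

Several ingredients have precedents. Lagged variables are classical instruments (Anderson and Hsiao, 1981), and autocorrelation helps to identify nonlinear mixtures (Hyvärinen and Morioka, 2017). Volume preservation is familiar from normalizing flows (Dinh, Krueger and Bengio, 2014). A weight whose conditional mean is an inverse density resembles the treatment bridge function of Cui et al. (2024). Approximate moment balance and its use on residuals follow Zubizarreta (2015) and Athey, Imbens and Wager (2018). To our knowledge, the use of serial dependence to remove (1) is new.

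Section 2 formulates the problem, Section 3 gives the test, and Section 4 states the theory. The Appendix contains an extension and all proofs.

## 2 Problem Formulation

This section introduces the model, rewrites the hypotheses in terms of Lebesgue integrals, and explains how lagged observations give access to those integrals. We write $|x|$ for the maximum norm of a vector, $|\mathcal S|$ for the Lebesgue measure of a set, and $|a|$ for the total degree of a multi-index.

### 2.1 DAG model

Let $X=(X_1,\ldots,X_d)^\top$, with $d$ fixed, follow the additive noise model (Peters et al., 2014)
$$X_l=f_l(X_{\mathrm{PA}_l})+\varepsilon_l,\qquad l=1,\ldots,d. \tag{2}$$
Here $\mathrm{PA}_l$ is the parent set of $l$ in a DAG, and the errors are independent. Each $f_l$ is Borel and locally bounded. It depends on each parent, in that it is not almost everywhere equal to a function free of that coordinate. A set of nodes is *ancestral* if it contains the parents of all its members.

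### 2.2 Hypotheses and equivalent characterization

For two distinct nodes $j$ and $k$, we test
$$H_0(j,k):k\notin\mathrm{PA}_j\quad\text{against}\quad H_1(j,k):k\in\mathrm{PA}_j.$$

For each set of nodes $A\ni k$, consider the pairs of distinct dyadic cubes in $\mathbb R^A$ that are translates of each other along coordinate $k$. Fix an enumeration $(S_b,S_b')$, $b=1,2,\ldots$, of these pairs, and put $\psi_b=1_{S_b}-1_{S_b'}$. When $\mathrm{PA}_j\subseteq A$, define
$$J_b=J_b(A)=\int_{\mathbb R^A}f_j(v)\psi_b(v)\,dv.$$

**Proposition 1.** *If $\mathrm{PA}_j\cup\{k\}\subseteq A$, then $H_0(j,k)$ holds if and only if $J_b(A)=0$ for every $b$.*

Unlike a conditional covariance, $J_b$ does not involve the law of $X_A$. Estimating it, however, seems to require dividing by the unknown density of $X_A$. Time dependence lets us avoid estimating that density.

### 2.3 Time-dependent observational data

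We observe $\mathbb X_{i,t}\in\mathbb R^d$ for $1\le i\le N$ and $1\le t\le T$, where $N,T\ge2$, with the following structure.

* **(B1)** The series $\{\varepsilon_{i,t,l}\}_t$ are independent over $(i,l)$, and their laws do not depend on $i$.
* **(B2)** Each series is strictly stationary with mean zero.
* **(B3)** The vector $\mathbb X_{i,t}$ solves (2) with errors $\varepsilon_{i,t}$.

The formal conditions of SZL require independence only between errors at the same time point. Their simulation model satisfies (B1) to (B3).

To see why dependence should help, suppose that $X_2$ and $X_3$ are both children of $X_1$. Rapid oscillations of $f_2$ and $f_3$ escape any learner and act as a hidden confounder. But this confounder is nearly uncorrelated over time, whereas an edge $2\to3$ would pass on the autocorrelation of $X_2$.

The following identity lets us exploit this difference. Let $A$ be ancestral, and write $m=|A|$ for its cardinality, $V_{i,t}=\mathbb X_{i,t,A}$, and $F=(f_l)_{l\in A}$. Let $\widehat F=(\widehat f_l)_{l\in A}$ be a fixed Borel approximation of $F$. Define
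$$\Psi(v)=v-F(v),\qquad\widehat\Psi(v)=v-\widehat F(v),\qquad U_{i,t}=\widehat\Psi(V_{i,t}).$$

**Proposition 2.** *Suppose that, in some ordering of $A$, each $f_l$ and $\widehat f_l$ depends only on coordinates before $l$. Then $\Psi$ and $\widehat\Psi$ are bijections that preserve Lebesgue measure. Suppose also that $(\varepsilon_{i,t-1,A},\varepsilon_{i,t,A})$ has density $\varphi(x,y)$. For bounded $w$, put*
$$\Theta=\widehat\Psi\circ\Psi^{-1},\qquad D=(\widehat F-F)\circ\widehat\Psi^{-1},\qquad p_w(y)=\int w(\Theta x)\varphi(x,y)\,dx.$$
*Then, for every bounded $H$,*
$$\mathbb E\{w(U_{i,t-1})H(U_{i,t})\}=\int H(u)\,p_w\{u+D(u)\}\,du. \tag{3}$$

The function $p_w$ inherits the smoothness of $\varphi$, however rough $F$ is. If $p_w$ is flat to high order near $u$, the learning error $D(u)$ enters (3) only through a high power.

## 3 Testing Procedure

We first outline the test, then define its statistic, and finally construct the weights.

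### 3.1 The main algorithm

The test has three components: (a) a structural learner for the DAG, (b) a supervised learner for the functions $f_l$, and (c) balancing weights. The first two may be neural networks, as in SZL. The third is computed by linear programming.

**Algorithm 1** (Lagged balancing test for the edge $k\to j$).

1. Split the subjects into $\mathcal I_1$ and $\mathcal I_2$, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.
2. Estimate a DAG from $\mathcal I_1$, and let $\widehat{\mathrm{AC}}_l$ be the set of ancestors of $l$ in it. Put $A=\widehat{\mathrm{AC}}_j$. If $k\notin A$, return $p(j,k)=1$.
3. For $l\in A\cup\{j\}$, regress $X_l$ on $X_{\widehat{\mathrm{AC}}_l}$ using $\mathcal I_1$, to obtain $\widehat f_l$.
4. From the residuals $U_{i,t}$ in $\mathcal I_2$, compute the weights $\omega_{i,t}$ and the balanced region $\mathcal R$ of Section 3.3.
5. Compute the statistics (4), and return the $p$-value (5).

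Put $n=\lceil N/2\rceil(T-1)$, so that $n\asymp NT$. Let $\mathbb E_n$ denote the average over $i\in\mathcal I_2$ and $2\le t\le T$.

### 3.2 Test statistic and $p$-value

Write $\omega_{i,t,b}=\omega_{i,t}\psi_b(V_{i,t})$ and $\widehat\varepsilon_{i,t}=\mathbb X_{i,t,j}-\widehat f_j(V_{i,t})$. We use the indices
$$\mathcal B=\{b\le\log n:\ S_b\cup S_b'\subseteq\mathcal R,\ \ \mathbb E_n\omega_{i,t,b}^2\ge1/\log n\},$$
and set $\mathcal B=\emptyset$ if $k\notin A$. Let $\widehat\Gamma(q)$ be the average of $\widehat\varepsilon_{i,t}\widehat\varepsilon_{i,t+q}$ over $i\in\mathcal I_2$ and $1\le t\le T-q$. Define
$$\widehat J_b=\int\widehat f_j\psi_b+\mathbb E_n(\omega_{i,t,b}\,\widehat\varepsilon_{i,t}),\qquad\widehat T_b=\sqrt n\,\widehat J_b/\widehat\sigma_b, \tag{4}$$
where
$$\widehat\sigma_b^2=\frac1n\sum_{i\in\mathcal I_2}\ \sum_{\substack{2\le t,t'\le T\\|t-t'|\le\log n}}\omega_{i,t,b}\,\omega_{i,t',b}\,\widehat\Gamma(|t-t'|).$$
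Set $\widehat T_b=0$ if $\widehat\sigma_b^2\le0$. With $\Phi$ the standard normal distribution function, the $p$-value is
$$p(j,k)=\min\Big[1,\ \min_{b\in\mathcal B}2b(b+1)\{1-\Phi(|\widehat T_b|)\}\Big]. \tag{5}$$

### 3.3 Lagged balancing

Take $\kappa_1\in(0,1/2]$, $\kappa_2>0$ and $r\ge1$ such that
$$\kappa_1+r\kappa_2>1/2. \tag{6}$$
These numbers describe the accuracy asked of the learners in (C2) below. By (6), we can choose constants $\nu,\gamma>0$ and an integer $R$ with
$$2(r+d)\gamma<\min(\kappa_1+\nu-1/2,\ \ 1/2-\nu,\ \ r\kappa_2-\nu),\qquad R\ge1/(2\gamma). \tag{7}$$

Let $L=\lceil\log\log n\rceil$ and $\mathcal K=[-L,L)^m$. Let $\mathcal W$ be the space of functions that vanish outside $\mathcal K$ and are constant on dyadic cubes of side $2^{-L}$. Its dimension is at most a power of $\log n$.

Partition the space of residuals into grid cubes $Q$ of side $h=n^{-\gamma}$, with centers $u_Q$. Let $\mathcal Q$ collect those with $\widehat\Psi^{-1}(Q)\subseteq\mathcal K$, and put $e_{Q,a}(u)=1_Q(u)\{(u-u_Q)/h\}^a$. For each $Q\in\mathcal Q$, solve
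$$\min_{w\in\mathcal W}\|w\|_\infty\quad\text{subject to}\quad\max_{|a|\le R}\Big|\mathbb E_n\{w(U_{i,t-1})e_{Q,a}(U_{i,t})\}-\int e_{Q,a}\Big|\le n^{-\nu}, \tag{8}$$
breaking ties lexicographically. Call $Q$ *balanced* if (8) has a solution $w_Q$ with $\|w_Q\|_\infty\le\log n$.

Set $\omega_{i,t}=w_Q(U_{i,t-1})$ if $U_{i,t}$ lies in a balanced cube $Q$, and $\omega_{i,t}=0$ otherwise. The weights may be negative. Finally, $\mathcal R$ is the union of the sets $\widehat\Psi^{-1}(Q)$ over the balanced cubes.

## 4 Bidirectional Theory

We adopt the framework of SZL, in which either $N$ or $T$ diverges. The model may change with $n$ unless stated otherwise, while the constant $C_0$ below is fixed. Let $\|\cdot\|_q$ be the Lebesgue $L^q$ norm on $\mathcal K$, and $\|\cdot\|_X$ the $L^2$ norm under the law of $X$.

* **(C1)** With probability tending to one, $\mathrm{PA}_l\subseteq\widehat{\mathrm{AC}}_l$ for every $l\in A\cup\{j\}$.
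* **(C2)** All $|f_l(x)|$ and $|\widehat f_l(x)|$ are at most $C_0(1+|x|)^{C_0}$. On the event in (C1), with exponents satisfying (6),
$$\|\widehat f_j-f_j\|_2+\|\widehat f_j-f_j\|_X=O_p(n^{-\kappa_1}),\qquad\max_{l\in A}\|\widehat f_l-f_l\|_{2r}=O_p(n^{-\kappa_2}).$$
* **(C3)** The $\beta$-mixing coefficients of $\{\varepsilon_{i,t}\}_{t\le T}$ satisfy $\beta(q)\le C_0q^{-3}$, and $\max_l\mathbb E\varepsilon_l^4\le C_0$. The covariance matrix of $(\varepsilon_{i,t,j})_{t\le T}$ has no eigenvalue below $1/C_0$.
* **(C4)** For $l\ne j$, the pair $(\varepsilon_{i,t-1,l},\varepsilon_{i,t,l})$ has a density $\varphi_l(x,y)$ that is $R+1$ times continuously differentiable in $y$, and $\sup_y\int|\partial_y^a\varphi_l(x,y)|\,dx\le C_0$ for $0\le a\le R+1$.

Condition (C1) is the order consistency of SZL, imposed on the estimated ancestors of $j$ as well. It holds if Step 2 returns the complete DAG of any correct ordering.

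Condition (C2) is the main relaxation. For $r=1$, inequality (6) is (1), with the regressions for the ancestors in place of the generator. For $r=5$, it allows $\kappa_1=\kappa_2=1/10$. If the ancestors' functions are learned uniformly on $\mathcal K$ at any polynomial rate, then $r$ may be as large as we wish. Rates under the law of $X$ imply the Lebesgue rates, with any smaller exponents, whenever the density of $X_A$ on $\mathcal K$ is at least $n^{-o(1)}$. This is the case for fixed Gaussian noise.

The mixing bound in (C3) is automatic for bounded $T$. Otherwise it follows from the requirement of SZL that $\sum_qq^{\kappa_3}\beta(q)<\infty$ for some $\kappa_3>2$. Condition (C4) concerns only the noise, and it allows serial independence.

Our first result shows that the learning errors are negligible at the parametric scale.

**Theorem 1** (Bias). *Suppose (B1) to (B3) and (C1) to (C4) hold. Under either hypothesis, there is $c>0$ such that*
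$$\max_{b\in\mathcal B}\big|\widehat J_b-J_b-\mathbb E_n(\omega_{i,t,b}\,\varepsilon_{i,t,j})\big|=O_p(n^{-1/2-c}).$$

**Theorem 2** (Size). *Under the conditions of Theorem 1, the following hold as either $N$ or $T\to\infty$.*

*(a) For fixed $b$ and $z$, $\Pr\{b\in\mathcal B,\ \sqrt n(\widehat J_b-J_b)/\widehat\sigma_b\le z\}=\Pr(b\in\mathcal B)\Phi(z)+o(1)$.*

*(b) Under $H_0(j,k)$, $\Pr\{p(j,k)\le\alpha\}\le\alpha+o(1)$ for every $\alpha\in(0,1)$.*

Serial dependence is not needed for size, because the test discards regions that cannot be balanced. For power, we need the following condition.

* **(C5)** For $l\ne j$, the density $\varphi_l$ does not change with $n$. For every $y$, the functions $\partial_y^a\varphi_l(\cdot,y)$, $0\le a\le R$, are linearly independent in $L^1(\mathbb R)$.

**Example 1** (Gaussian noise). Take unit variance and lag-one correlation $\rho\in(-1,1)$, and put $\tau=(1-\rho^2)^{1/2}$. Then $\partial_y^a\varphi_l=(-\tau)^{-a}\mathrm{He}_a\{(y-\rho x)/\tau\}\varphi_l$, where $\mathrm{He}_a$ is the Hermite polynomial of degree $a$. Thus (C4) holds, and (C5) holds exactly when $\rho\ne0$.

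**Example 2** (Autoregressive noise). Let the noise be AR(1) with coefficient $0<|\rho|<1$. Suppose its innovation density $\phi$ is positive and bounded, with $R+1$ bounded continuous derivatives. Then $\varphi_l(x,y)=p(x)\phi(y-\rho x)$, where $p>0$ is the stationary density, so (C4) holds. If (C5) failed, $\phi$ would solve a nontrivial homogeneous linear differential equation with constant coefficients on $\mathbb R$. No such equation has a nonzero integrable solution, so (C5) holds too.

We measure the signal by $\Delta_B=\min_A\max_{b\le B}|J_b(A)|$, where the minimum is over sets that contain $\mathrm{PA}_j$ and exclude $j$.

**Theorem 3** (Power). *Suppose the conditions of Theorem 1 and (C5) hold, and either $N$ or $T\to\infty$.*

*(a) Under either hypothesis, $\Pr(k\in A,\ b\notin\mathcal B)\to0$ for every fixed $b$.*

*(b) Under $H_1(j,k)$, if $\sqrt{NT}\,\Delta_B\to\infty$ for some fixed $B$, then $p(j,k)\to0$ in probability.*

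The test does not need to know $B$. Our signal measure differs from that of SZL, so we compare the two along local alternatives. Let $f_j=g_n+\theta_nf^*$, where $g_n$ and $f^*$ are functions of the parents, $g_n$ is free of $x_k$, and $f^*$ is fixed and depends on $x_k$. Proposition 1 gives $\Delta_B\asymp|\theta_n|$ for large $B$. Our test is therefore consistent whenever $|\theta_n|\gg(NT)^{-1/2}$, in every direction $f^*$. The theorem of SZL requires at least $|\theta_n|\gg(NT)^{-1/2}\log(NT)$, together with (1).

Since any polynomial rate is enough, even a very simple learner will do.

**Corollary 1** (Arbitrary smoothness). *Suppose (B1) to (B3) and (C1) hold, and each noise series is a fixed Gaussian AR(1) process with nonzero coefficient. Suppose $|f_l|\le C_0$ and $|f_l(x)-f_l(x')|\le C_0|x-x'|^s$ for all $l$ and some $s\in(0,1]$. In Step 3, use sample means over cubes of side $n^{-1/(10d)}$, truncated to $[-C_0,C_0]$ and set to zero on empty cubes. Then (C2) holds with $\kappa_1=\kappa_2=s/(11d)$ and every $r$ satisfying (6), and the conclusions of Theorems 2 and 3 follow.*

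The noise and the structural functions in the simulations of SZL are of this form.

We finish with two lower bounds, which apply to all tests. Let $j=d$ and $k=2$. Call a model $(\kappa_1,\kappa_2)$-*accurate* if $1,\ldots,d$ is a correct ordering, $\sup|f_d|\le n^{-\kappa_1}$, and $\sup|f_l|\le n^{-\kappa_2}$ for $l<d$. In such a model the ordering is known, and the learners $\widehat f_l=0$ attain these rates uniformly. A test has *level $\alpha$ over a class* if its largest rejection probability over the class is at most $\alpha+o(1)$.

**Theorem 4** (Necessity).

*(a) Let $d=3$, and let the noise be Gaussian and serially independent, with variances in $[1/2,2]$. Let $\kappa_1,\kappa_2>0$, $\kappa_1+\kappa_2<1/2$ and $s=\min(\kappa_1,\kappa_2)/3$. Suppose a test has level $\alpha$ over the $(\kappa_1,\kappa_2)$-accurate null models whose functions are $s$-Hölder with constant one. Then its power is at most $\alpha+o(1)$ against the model with unit variances,*
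$$f_1=f_2=0,\qquad f_3=\theta_nx_2,\qquad\theta_n=n^{-\kappa_1-\kappa_2}/\log^2n.$$

*(b) Let $d=4$ and $T=2$, and let each noise series be standard Gaussian with correlation $\rho$, where $0<\rho^2<1/2$. For all $M,\eta>0$, there is $\kappa>0$ with the following property. Any test of level $\alpha$ over the $(\kappa,\kappa)$-accurate null models has power at most $\alpha+\eta+o(1)$ along some sequence of $(\kappa,\kappa)$-accurate models with $f_4=Mn^{-1/2}1\{x_2>0\}$.*

Part (a) is a version for model (2) of the Gaussian barrier of Jin et al. (2025); see also Balakrishnan, Kennedy and Wasserman (2023). It shows that Theorem 3 fails without (C5), for every uniformly valid test. In part (b), condition (C5) holds. It shows that errors bounded only by a sequence $n^{-o(1)}$ do not allow parametric power, because such a bound covers every fixed $\kappa>0$.

# Appendix

Section A combines our test with SUGAR, and Section B gives the proofs.

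## A Extension to Noise of Unknown Serial Dependence

One need not decide in advance whether to rely on (C5) or on (1). Let $p$ be our $p$-value, let $p^{\mathrm S}$ be that of SUGAR, and fix $B$. Put $p^*=2p$ if $k\notin A$ or $\{1,\ldots,B\}\subseteq\mathcal B$, and $p^*=2\min(p,p^{\mathrm S})$ otherwise. Assume the conditions of Theorem 1.

If (C5) holds, then $p^*=2p$ with probability tending to one, so $p^*$ has our size and power guarantees. If instead $p^{\mathrm S}$ is asymptotically valid, then so is $p^*$, by Theorem 2 and Bonferroni's inequality. Finally, suppose that $p^{\mathrm S}\to0$ and $\Delta_B\gg n^{-1/2}\log n$. Then $p^*\to0$, because on the event $\{1,\ldots,B\}\subseteq\mathcal B$ the last step of Section B.4 applies with weights bounded by $\log n$.

## B Proofs

Constants $C$ and $c$ do not depend on $n$. The symbols $\widetilde O$ and $\widetilde O_p$ hide powers of $\log n$.

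We use two facts about real random variables $\xi,\eta$ that are measurable for two $\sigma$-fields with mixing coefficient $\beta$.

* Davydov's (1968) inequality gives $|\mathrm{cov}(\xi,\eta)|\le C\beta^{1/2}(\mathbb E\xi^4\,\mathbb E\eta^4)^{1/4}$.
* Berbee's (1979) lemma gives, on an enlarged space, a copy of $\eta$ that is independent of the first $\sigma$-field and differs from $\eta$ with probability at most $\beta$.

By the first fact and (C3), the autocovariance $\Gamma$ of $\{\varepsilon_{i,t,j}\}_t$ and any fixed function $\xi$ of $(\mathbb X_{i,t-1},\mathbb X_{i,t})$ satisfy
$$|\Gamma(q)|\le C(1+q)^{-3/2},\qquad\mathrm{Var}(\mathbb E_n\xi)\le Cn^{-1}(\mathbb E\xi^4)^{1/2}. \tag{9}$$

In Sections B.2 to B.4 we condition on the data in $\mathcal I_1$. We may assume that the inclusions in (C1) hold and that the errors in (C2) are at most $n^{-\kappa_1}\log n$ and $n^{-\kappa_2}\log n$, since this has probability tending to one. All bounds are uniform over such data. The set $A$ is then ancestral, contains $\mathrm{PA}_j$ and excludes $j$. Proposition 2 applies with any topological ordering of the estimated DAG and with $\varphi=\prod_{l\in A}\varphi_l$. If $k\notin A$, then $H_0(j,k)$ holds and $p(j,k)=1$, so we also assume $k\in A$.

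### B.1 Proofs of Propositions 1 and 2

If $f_j$ is free of $v_k$, its integrals over $S_b$ and $S_b'$ agree. Conversely, suppose that all $J_b$ vanish. Let $f^{(q)}$ be obtained by averaging $f_j$ over each dyadic cube of side $2^{-q}$. Each $f^{(q)}$ is free of $v_k$, and $f^{(q)}\to f_j$ almost everywhere by Lebesgue's differentiation theorem. Hence $k\notin\mathrm{PA}_j$, which proves Proposition 1.

The map $\Psi$ is a composition of the shears $v_l\mapsto v_l-f_l(v)$, applied from the last coordinate to the first. Each shear is a Borel bijection that preserves Lebesgue measure, by Fubini's theorem. The same holds for $\widehat\Psi$, and hence for $\Theta$. Since $U_{i,t}=\Theta(\varepsilon_{i,t,A})$, the left side of (3) equals $\int H(\Theta y)p_w(y)\,dy$. Substitute $u=\Theta y$ and note that $\Theta^{-1}u=u+D(u)$. $\square$

### B.2 Proof of Theorem 1

The proof has four steps. Step 1 collects preliminary bounds, Step 2 turns moment balance into pointwise balance, Step 3 treats general weighted averages, and Step 4 applies the result to $\widehat J_b$.

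**Step 1.** By volume preservation, $\mathcal Q$ has at most $h^{-m}|\mathcal K|=\widetilde O(n^{m\gamma})$ members. Let $S$ range over the dyadic cells that define $\mathcal W$. By (9), each variable $(\mathbb E_n-\mathbb E)\{1_S(U_{i,t-1})e_{Q,a}(U_{i,t})\}$ has variance $O(1/n)$. There are $\widetilde O(n^{m\gamma})$ of them, so their largest absolute value is $\widetilde O_p(n^{(m\gamma-1)/2})$. Since $m\gamma<1/2-\nu$, with probability tending to one,
$$\big|(\mathbb E_n-\mathbb E)\{w(U_{i,t-1})e_{Q,a}(U_{i,t})\}\big|\le n^{-\nu}/2 \tag{10}$$
for all $Q\in\mathcal Q$, all $|a|\le R$, and all $w\in\mathcal W$ with $\|w\|_\infty\le\log n$. We work on this event.

Let $\mathcal E=\{u\in\widehat\Psi(\mathcal K):|D(u)|>h^2\}$. Volume preservation, Markov's inequality and (7) give
$$|\mathcal E|\le h^{-4r}\sum_{l\in A}\|\widehat f_l-f_l\|_{2r}^{2r}=\widetilde O(n^{4r\gamma-2r\kappa_2})=o(n^{-2\nu}). \tag{11}$$

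Taylor's formula with integral remainder, Fubini's theorem and (C4) give
$$\Big|p_w(y)-\sum_{|a|\le R}\frac{(y-y_0)^a}{a!}\int w(\Theta x)\,\partial_y^a\varphi(x,y_0)\,dx\Big|\le C\|w\|_\infty|y-y_0|^{R+1}. \tag{12}$$
Each integral in (12) is at most $C\|w\|_\infty$ in absolute value, and so is $p_w$.

**Step 2.** Fix a balanced cube $Q$, and put $g(u)=p_{w_Q}\{u+D(u)\}-1$ on $Q$. The identity (3) holds for each fixed $w$, and (10) is uniform in $w$. Together with (8), they yield
$$\max_{|a|\le R}\Big|\int g\,e_{Q,a}\Big|\le2n^{-\nu}.$$

Write the Taylor polynomial of $p_{w_Q}-1$ at $u_Q$ as $P(u)=\sum_{|a|\le R}\lambda_a\{(u-u_Q)/h\}^a$. By Step 1, $|\lambda|\le C\log n$, and $|g|+|P|\le C\log n$ on $Q$. For $u\in Q\setminus\mathcal E$, the shift $D(u)$ moves $(u-u_Q)/h$ by at most $h$. Hence (12) gives
$$|g(u)-P(u)|\le C(h|\lambda|+h^{R+1}\log n),\qquad u\in Q\setminus\mathcal E. \tag{13}$$

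The Gram matrix of the monomials on $[-1/2,1/2]^m$ is invertible. Therefore
$$|\lambda|\le Ch^{-m}\max_{|a|\le R}\Big|\int P\,e_{Q,a}\Big|\le C\big(h^{-m}n^{-\nu}+h|\lambda|+h^{R+1}\log n+h^{-m}|\mathcal E|\log n\big).$$
For large $n$, the term $Ch|\lambda|$ can be absorbed into the left side. Using $h^{R+1}\le n^{-1/2}$ and (11), we obtain $|\lambda|\le Cn^{m\gamma-\nu}$. By (13), $|g|\le Cn^{m\gamma-\nu}$ on $Q\setminus\mathcal E$, with $C$ independent of $Q$.

Define $g$ in this way on every balanced cube, and set it to zero elsewhere. These cubes have total volume at most $|\mathcal K|$. Using (11) again, we conclude that
$$\|g\|_{L^2(\mathbb R^m)}=\widetilde O(n^{m\gamma-\nu}). \tag{14}$$

**Step 3.** Let $G$ be a function determined by $\mathcal I_1$, with $\sup_{\mathcal K}|G|=\widetilde O(1)$ and $\|G\|_2=\widetilde O(n^{-\kappa})$ for some $\kappa\ge0$. On the event that $G$ vanishes outside $\mathcal R$, (3) gives
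$$\Big|\mathbb E_n\{\omega_{i,t}G(V_{i,t})\}-\int G\Big|\le\Big|\int(G\circ\widehat\Psi^{-1})\,g\Big|+\log n\sum_{Q\in\mathcal Q}\sum_S\big|(\mathbb E_n-\mathbb E)\{1_S(U_{i,t-1})1_Q(U_{i,t})G(V_{i,t})\}\big|.$$

The first term is $\widetilde O(n^{m\gamma-\nu-\kappa})$, by (14) and the Cauchy–Schwarz inequality. The second term does not involve the fitted weights. The density of $V_{i,t}$ is at most $C_0^m$, so each variable in braces has fourth moment at most $C\int_{\mathcal K}G^4=\widetilde O(n^{-2\kappa})$. By (9), the second term has expectation $\widetilde O(n^{m\gamma-1/2-\kappa/2})$. Thus, on that event,
$$\mathbb E_n\{\omega_{i,t}G(V_{i,t})\}-\int G=\widetilde O_p\big(n^{m\gamma-\nu-\kappa}+n^{m\gamma-1/2-\kappa/2}\big). \tag{15}$$
Summing the expectations shows that (15) holds simultaneously for any $\log n$ functions that obey the same bounds.

**Step 4.** Put $G_b=(f_j-\widehat f_j)\psi_b$. By (4),
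$$\widehat J_b-J_b-\mathbb E_n(\omega_{i,t,b}\,\varepsilon_{i,t,j})=\mathbb E_n\{\omega_{i,t}G_b(V_{i,t})\}-\int G_b.$$
Apply (15) with $\kappa=\kappa_1$. By (7), $2m\gamma<\kappa_1+\nu-1/2<\kappa_1$, so both exponents are below $-1/2$. $\square$

### B.3 Proof of Theorem 2

We establish a normal approximation, show that the variance estimator is consistent, and then combine the two.

**Step 1.** Condition also on all $V_{i,t}$ with $i\in\mathcal I_2$. This fixes the weights and $\mathcal B$. By (B1), it does not change the law of $\{\varepsilon_{i,t,j}\}$. Let $\sigma_b^2$ be the conditional variance of $\sqrt n\,\mathbb E_n(\omega_{i,t,b}\varepsilon_{i,t,j})$, and let $Z_b$ be this variable divided by $\sigma_b$. By (C3) and (9), for $b\in\mathcal B$,
$$(C_0\log n)^{-1}\le C_0^{-1}\mathbb E_n\omega_{i,t,b}^2\le\sigma_b^2\le C\,\mathbb E_n\omega_{i,t,b}^2. \tag{16}$$

List the $n$ summands $\omega_{i,t,b}\varepsilon_{i,t,j}$ subject by subject. Their mixing coefficients are at most $\beta(q)$, and their weights are bounded by $\log n$. Divide the list into alternating long and short blocks, of lengths $\lceil n^{0.3}\rceil$ and $\lceil n^{0.25}\rceil$.

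By (9), the sum over all short blocks has variance $\widetilde O(n^{0.95})$. The covariances between distinct long blocks total $\widetilde O(n^{7/8})$. Hence the variances of the long block sums add up to $n\sigma_b^2\{1+\widetilde O(n^{-0.025})\}$.

Repeated use of Berbee's lemma replaces the long block sums by independent copies, except on an event of probability $O(n^{0.7}n^{-0.75})$. By Minkowski's inequality, their fourth moments total $\widetilde O(n^{0.7}n^{1.2})$. By the Cauchy–Schwarz inequality, their third absolute moments total $\widetilde O(n^{1.45})$. Apply the Berry–Esseen theorem to the long blocks and Chebyshev's inequality to the short blocks. For some $c>0$, this gives
$$\max_{b\in\mathcal B}\sup_z\big|\Pr(Z_b\le z\mid\{V_{i,t}\})-\Phi(z)\big|\le Cn^{-c}. \tag{17}$$

**Step 2.** For $q\le\min(\log n,T-2)$, the average $\widehat\Gamma(q)$ has at least $n/(q+1)$ terms. Replacing the residuals by the true errors changes it by $\widetilde O(n^{-\kappa_1})$ in $L^1$, by (C2) and the Cauchy–Schwarz inequality.

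Next truncate the products $\varepsilon_{i,t,j}\varepsilon_{i,t+q,j}$ at $\pm n^{1/4}$. Their second moments are bounded, so this costs $O(n^{-1/4})$ in $L^1$. By Davydov's inequality, the average of the truncated products has variance $\widetilde O(n^{-1/2})$. Thus $\mathbb E|\widehat\Gamma(q)-\Gamma(q)|=\widetilde O(n^{-\kappa_1}+n^{-1/4})$. Moreover,
$$|\widehat\sigma_b^2-\sigma_b^2|\le2\,\mathbb E_n\omega_{i,t,b}^2\Big\{\sum_{q\le\log n}|\widehat\Gamma(q)-\Gamma(q)|+\sum_{q>\log n}|\Gamma(q)|\Big\},$$
where both sums are restricted to $0\le q\le T-2$. By (9) and (16),
$$\max_{b\in\mathcal B}|\widehat\sigma_b^2/\sigma_b^2-1|=o_p(1). \tag{18}$$

**Step 3.** Theorem 1 and (16) give
$$\max_{b\in\mathcal B}\big|\sqrt n(\widehat J_b-J_b)/\sigma_b-Z_b\big|=o_p(1). \tag{19}$$
Part (a) follows from (17) to (19).

For part (b), define $z_b$ by $2\{1-\Phi(z_b)\}=\alpha/\{b(b+1)\}$, and fix $\epsilon\in(0,1/4]$. Under the null, all $J_b$ vanish. Since $z_b\ge z_1>0$, (18) and (19) show that, outside an event of vanishing probability, rejection implies $|Z_b|\ge(1-\epsilon)z_b$ for some $b\in\mathcal B$. The set $\mathcal B$ has at most $\log n$ members, so (17) yields
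$$\limsup_n\Pr\{p(j,k)\le\alpha\}\le\sum_{b\ge1}2\big[1-\Phi\{(1-\epsilon)z_b\}\big].$$
As $z_b^2\sim4\log b$, this series converges for $\epsilon=1/4$. By dominated convergence, it tends to $\alpha$ as $\epsilon\downarrow0$. $\square$

### B.4 Proof of Theorem 3

Fix $b$. We construct bounded weights that make $p_w$ flat, show that they satisfy (8), and deduce the power.

**Step 1.** By the growth bound in (C2), the maps $\Psi$ and $\widehat\Psi$ send bounded sets to bounded sets, uniformly in $n$. Solving for one coordinate at a time shows the same for their inverses. Hence the grid cubes that meet $\widehat\Psi(S_b\cup S_b')$ lie in a fixed compact set $\mathcal Y$, and they belong to $\mathcal Q$ for large $n$.

Let $\Lambda_y(x)=\{\partial_y^a\varphi(x,y)\}_{|a|\le R}$. Its components are tensor products of the functions in (C5), so they are linearly independent. By (C4), the map $y\mapsto\Lambda_y$ is Lipschitz into $L^1$. Therefore
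$$\mathcal F=\{\lambda^\top\Lambda_y:\ y\in\mathcal Y,\ \lambda^\top\lambda=1\}$$
is a compact subset of $L^1(\mathbb R^m)$ that excludes zero. Let $3c_*>0$ be the smallest norm of its members.

For each $\phi\in\mathcal F$, some compactly supported dyadic step function $w$ satisfies $|w|\le1$ and $\int w\phi>2c_*$. By compactness, finitely many such $w$ serve all of $\mathcal F$. They all belong to $\mathcal W$ for large $n$.

On any fixed bounded set, for large $n$, we have $|\Theta x-x|\le h^2$ outside $\Theta^{-1}(\mathcal E)$. Each of the chosen functions thus satisfies $w\circ\Theta=w$ on that set, apart from a subset of measure $O(h^2)+|\mathcal E|=o(1)$. A compact subset of $L^1$ is tight and uniformly integrable. It follows that $\sup_{\phi\in\mathcal F}\int|w\circ\Theta-w|\,|\phi|\to0$.

Consequently, for large $n$ and every $y\in\mathcal Y$, the compact convex set
$$\Big\{\int w(\Theta x)\Lambda_y(x)\,dx:\ w\in\mathcal W,\ \|w\|_\infty\le1\Big\}$$
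has support function at least $c_*$ in every unit direction. It therefore contains the Euclidean ball of radius $c_*$ about the origin. In particular, there is $w_y\in\mathcal W$ with
$$\|w_y\|_\infty\le1/c_*,\qquad\int w_y(\Theta x)\,\partial_y^a\varphi(x,y)\,dx=1\{a=0\}\quad\text{for }|a|\le R. \tag{20}$$

**Step 2.** Let $Q$ meet $\widehat\Psi(S_b\cup S_b')$, and take $w=w_y$ with $y=u_Q$. By (12) and (20), $|p_w\{u+D(u)\}-1|$ is at most $Ch^{R+1}$ on $Q\setminus\mathcal E$, and at most $C$ on $Q$. By (3), (10) and (11), the left side of the constraint in (8) is at most
$$n^{-\nu}/2+Ch^{R+1}+C|\mathcal E|\le n^{-\nu}$$
for large $n$. So on the event (10), all these cubes are balanced, with $\|w_Q\|_\infty\le1/c_*$. Hence $S_b\cup S_b'\subseteq\mathcal R$ and $|\omega_{i,t,b}|\le1/c_*$.

By (7) and $\kappa_1\le1/2$, we have $m\gamma<\nu<1/2$. Applying (15) with $G=|\psi_b|$ and $\kappa=0$ gives
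$$(\mathbb E_n\omega_{i,t,b}^2)^{1/2}\ge\mathbb E_n\{\omega_{i,t}|\psi_b(V_{i,t})|\}=2|S_b|+o_p(1).$$
This proves part (a).

**Step 3.** With probability tending to one, $\{1,\ldots,B\}\subseteq\mathcal B$, and by (16) the corresponding $\sigma_b$ are bounded by a constant. From (17) to (19),
$$\max_{b\le B}|\widehat T_b|\ge\{1-o_p(1)\}\frac{\sqrt n\,\Delta_B}{\max_{b\le B}\sigma_b}-O_p(1).$$
The right side diverges, and part (b) follows from (5). $\square$

### B.5 Proof of Corollary 1

A Gaussian AR(1) process is geometrically $\beta$-mixing, and its spectral density is bounded away from zero. With Example 1, this gives (C3) to (C5). It remains to verify (C2).

On the event in (C1), for $l\in A\cup\{j\}$, the set $\mathcal M=\widehat{\mathrm{AC}}_l$ is ancestral, contains $\mathrm{PA}_l$ and excludes $l$. There are finitely many such sets, so we may treat $\mathcal M$ as fixed. Then $\mathbb E(X_l\mid X_{\mathcal M})=f_l$.

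Call a regression cube $S$ *heavy* if $\Pr(X_{\mathcal M}\in S)\ge n^{-1/5}$. There are at most $n^{1/5}$ heavy cubes. By the analogue of (9) for $\mathcal I_1$, the sample means of $1_S(X_{\mathcal M})$ and $1_S(X_{\mathcal M})X_l$ are within $O_p(n^{-2/5})$ of their expectations, simultaneously over these cubes. Taking ratios and using the Hölder condition, we obtain
$$|\widehat f_l-f_l|=O_p(n^{-1/5}+n^{-s/(10d)})$$
uniformly on the heavy cubes.

The density of $X_{\mathcal M}$ is at least $\exp(-CL^2)=n^{-o(1)}$ on $\{|x|\le L+1\}$, and each cube has volume at least $n^{-1/10}$. So all cubes that meet $\{|x|\le L\}$ are heavy. This gives the Lebesgue bounds in (C2).

The remaining cubes have total probability at most $n^{-1/5}\widetilde O(n^{1/10})+\Pr(|X|>\log n)=\widetilde O(n^{-1/10})$. Since both functions are bounded, $\|\widehat f_j-f_j\|_X=\widetilde O_p(n^{-s/(10d)}+n^{-1/20})=O_p(n^{-s/(11d)})$. $\square$

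### B.6 Proof of Theorem 4

Both parts hide a random label in the fine digits of $X_1$, in the spirit of Shah and Peters (2020).

**Part (a).** Let $G_q$, indexed by the integers modulo $n^3$, be independent standard normal variables. For $n^3z=q+u$ with $q\in\mathbb Z$ and $0\le u<1$, set
$$\xi(z)=G_q\cos(\pi u/2)+G_{q+1}\sin(\pi u/2).$$
Put $\delta_l=n^{-\kappa_l}/\log n$ for $l=1,2$, so that $\theta_n=\delta_1\delta_2$. Consider the random null model with $f_1=0$, $f_2=\delta_2\xi(x_1)$ and $f_3=\delta_1\xi(x_1)$, and with noise variances $1$, $1-\delta_2^2$ and $1+\theta_n^2-\delta_1^2$.

With probability tending to one, $\max_q|G_q|\le(8\log n)^{1/2}$. In that case $\sup|\xi|\le C(\log n)^{1/2}$, and the $s$-Hölder constant of $\xi$ is at most $Cn^{3s}(\log n)^{1/2}$. The model then belongs to the stated class for large $n$. So the test rejects with probability at most $\alpha+o(1)$ under this mixture.

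With probability $1-O(1/n)$, all $NT$ values of $X_1$ are more than $2n^{-3}$ apart modulo one. Given such values, their labels $\xi(X_1)$ are independent and standard normal. The pairs $(X_2,X_3)$ are then independent and centered Gaussian, with variances $1$ and $1+\theta_n^2$ and covariance $\theta_n$. This is their law under the alternative. The two laws of the data are thus at total variation distance $O(1/n)$, which proves (a).

**Part (b).** We choose a polynomial, use it to build two mixtures, and bound their distance.

**Step 1.** Let $\varphi$ now be the standard bivariate normal density with correlation $\rho$, and let $\Sigma$ be its covariance matrix. Put $\tau=(1-\rho^2)^{1/2}$ and $\zeta(w)=(w_1-\rho w_2)/\tau$. For $\lambda>0$, define
$$H_K(w)=\sum_{a=0}^K\frac{(-\tau\lambda)^a\,\partial_1^a\varphi(w)}{a!\,\varphi(w)}=\sum_{a=0}^K\frac{\lambda^a}{a!}\mathrm{He}_a\{\zeta(w)\}.$$
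As $K\to\infty$, $H_K\to\exp(\lambda\zeta-\lambda^2/2)$ in $L^2(\varphi)$.

If $W$ has density $\varphi$, then $\zeta(W)$ given $W_1$ is normal with mean $\tau W_1$ and variance $\rho^2$. Hence
$$\mathbb E\big[e^{2\lambda\zeta(W)-\lambda^2}1\{|W_1|\le\ell\}\big]\le\exp\{2\lambda\tau\ell-(1-2\rho^2)\lambda^2\}.$$
Since $\rho^2<1/2$, this tends to zero as $\lambda\to\infty$. Given $\epsilon>0$, we can therefore choose $\ell$, then $\lambda$, then $K\ge1$, so that
$$\Pr(|W_1|>\ell)+\mathbb E\big[H_K^2(W)1\{|W_1|\le\ell\}\big]\le\epsilon. \tag{21}$$

Put $\kappa=1/(5K)$, $\delta=n^{-\kappa}$ and $\theta=Mn^{-1/2}$. For $\xi$ uniform on $[-1,1]$, let $P$ be the polynomial of degree at most $K$ with
$$\mathbb EP(\xi)=0,\qquad\mathbb E\{P(\xi)(\delta\xi)^a\}=-(\tau\lambda)^a\quad\text{for }1\le a\le K. \tag{22}$$
It exists because the Gram matrix of the monomials is invertible, and $\sup_{[-1,1]}|P|\le C\delta^{-K}=Cn^{1/5}$.

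**Step 2.** Let $\xi(\cdot)$ take independent uniform values on consecutive intervals of length $n^{-3}$. Under both hypotheses, set $f_1=f_2=0$ and $f_3=\delta\xi(x_1)1\{x_2>0\}$. Take
$$f_4=\theta P\{\xi(x_1)\}1\{|x_3|\le\ell\}\ \text{ under the null},\qquad f_4=\theta1\{x_2>0\}\ \text{ under the alternative}.$$
For large $n$, every realization is $(\kappa,\kappa)$-accurate. All values of $X_1$ fall in distinct intervals with probability $1-O(1/n)$. At a cost of $o(1)$ in total variation, we may thus give each observation its own independent label. The subjects are then independent and identically distributed.

For one subject and $t=1,2$, let $\xi_t$ be the label, $I_t=1\{\mathbb X_{t,2}>0\}$ and $W_t=\mathbb X_{t,3}$. Put $S_t=P(\xi_t)1\{|W_t|\le\ell\}$. Let $O$ collect the first three variables at both times, and put $\mu_t=\mathbb E(S_t\mid O)$. The law of $O$ is the same under both hypotheses.

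If $I_1=0$, then $\xi_1$ is still uniform given $O$, so $\mu_1=0=I_1$. If $I_1=1$, Bayes' formula gives
$$\mu_1=1\{|W_1|\le\ell\}\frac{\mathbb E_\xi\{P(\xi_1)\,\varphi(W_1-\delta\xi_1,\ W_2-\delta\xi_2I_2)\}}{\mathbb E_\xi\,\varphi(W_1-\delta\xi_1,\ W_2-\delta\xi_2I_2)},$$
where $\mathbb E_\xi$ integrates over independent uniform labels with $W$ held fixed.

Expand the numerator to order $K$ in the first argument and use (22). The remainder carries the factor $\delta^{K+1}\sup|P|=O(\delta)$, so the numerator equals $\varphi(W)\{1-H_K(W)+O(\delta e^{C|W|})\}$. The denominator is the density of $W$ given $I$, and it equals $\varphi(W)\exp[O\{\delta(1+|W|)\}]$. By dominated convergence and (21), $\mathbb E(\mu_1-I_1)^2\le\epsilon+o(1)$. By symmetry, the same holds for $t=2$.

**Step 3.** Given $O$, the two values of $X_4$ have law $N(\theta I,\Sigma)$ under the alternative. Under the null, their law is a mixture of $N(\theta S,\Sigma)$. Let $S'$ be a copy of $S$, independent of it given $O$. The $\chi^2$ divergence for one subject is
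$$\chi^2=\mathbb E\exp\{\theta^2(S-I)^\top\Sigma^{-1}(S'-I)\}-1.$$
The exponent is uniformly $O(n^{-3/5})$, and the eigenvalues of $\Sigma^{-1}$ are at most $4$. Therefore
$$\chi^2\le\theta^2\,\mathbb E\{(\mu-I)^\top\Sigma^{-1}(\mu-I)\}+O(n^{-6/5})\le\{8M^2\epsilon+o(1)\}/n.$$

Since $N\le2n$, the squared total variation distance between the two mixtures is at most $(1+\chi^2)^N-1+o(1)\le e^{16M^2\epsilon}-1+o(1)$. Choose $\epsilon$ so that $e^{16M^2\epsilon}-1\le\eta^2$. The power averaged over the alternative mixture is then at most $\alpha+\eta+o(1)$. For each $n$, some realization has power no larger than this average, which proves (b). $\square$
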